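# A Sharp Correlation Gap for All Submodular Functions with Applications to Total Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a monotone submodular function, replacing a random set by an independently sampled one with the same marginals preserves a $1-1/e$ fraction of the expected value. Without monotonicity no constant fraction is preserved. We show that subtracting the Shapley value restores such a guarantee for every submodular function, whatever its sign. The fraction preserved is $1/2$ for arbitrary marginals, and $1-(1-p)^{1/p-1}$ when all marginals are at most $p\le 1/2$. The first constant is best possible, and so is the second whenever $1/p$ is an integer. The proof yields an algorithm over any polytope that admits linear optimization, down-closed or not. As the main application, we determine the value-oracle approximability of maximizing the submodular total correlation over constrained partitions. The optimal ratio is $1/2$ in general and $1-(1-1/m)^{m-1}$ when the parts come in interchangeable groups of size at least $m$. For prescribed part sizes it tends to $1-1/e$ as the largest part becomes a vanishing fraction of the ground set.

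## 1 Introduction

Submodular functions are a standard model of information and diversity in machine learning, with uses in sensor placement (Krause et al., 2008), summarization (Lin and Bilmes, 2011) and data partitioning (Wei et al., 2015). A basic tool for maximizing them is the *correlation gap* (Calinescu et al., 2007; Agrawal et al., 2012). It says that, for a monotone function, sampling elements independently is within a factor $1-1/e$ of the best distribution with the same marginals.

Let $\Omega$ be a ground set of $n$ elements, let $f:2^\Omega\to\mathbb R$, and write $f(i\mid A)=f(A\cup i)-f(A)$. The function $f$ is **normalized** if $f(\emptyset)=0$ and **monotone** if all these gains are non-negative. It is **submodular** if $f(i\mid A)\ge f(i\mid B)$ whenever $A\subseteq B$ and $i\notin B$. In this paper $f$ is normalized, submodular and given by a value oracle. We do not assume that it is monotone or non-negative.

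Iyer et al. (2021) build information measures from such functions. One is the *submodular total correlation* $\sum_j f(A_j)-f(\bigcup_j A_j)$, which extends the entropic quantity of Watanabe (1960). They propose maximizing it over partitions of $\Omega$, and observe that this is the submodular welfare problem shifted by the constant $f(\Omega)$. Welfare algorithms therefore give it no multiplicative guarantee, because the constant can account for almost all of the welfare. One can absorb the constant into $f$, but this destroys monotonicity, and the correlation gap of a non-monotone function is unbounded.

In this paper we prove that one modular correction always bounds the gap. Let $F$ be the multilinear extension of $f$, $f^+$ its concave closure and $\phi$ its Shapley value. Then

$$F(x)\ \ge\ \tfrac12 f^+(x)+\tfrac12\langle\phi,x\rangle\qquad\text{for every }x\in[0,1]^\Omega .$$

The weight on $f^+$ rises to $1-1/e$ as the largest coordinate of $x$ falls to zero. We make the inequality algorithmic, and use it to obtain optimal ratios for total correlation under constraints on the sizes and contents of the parts.

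Some special cases are known. The point $x=\frac12\mathbf 1$ is the sampling lemma of Feige et al. (2011). The point $x=\frac1k\mathbf 1$ corresponds to the analysis by Feldman (2017) of a uniformly random partition for welfare with identical utilities, which settles the unconstrained problem. For non-negative functions and non-uniform marginals, Rubinstein and Singla (2017) obtain a constant after halving the marginals. Chekuri and Livanos (2021) obtain $(1-p)(1-1/e)$ with $p=\max_i x_i$. For graph cuts, the ratio $1/2$ is due to Ageev and Sviridenko (2004) for given part sizes and to Makarychev et al. (2025) for a matroid constraint. General non-negative functions admit constant ratios over down-closed sets; see Aggarwal and Du (2026) and arXiv:2612.50790 for recent progress. Those ratios cannot exceed $0.478$ (Oveis Gharan and Vondrák, 2011), and no constant is possible over matroid bases (Vondrák, 2013). Chen and Kuhnle (2026) give curvature-dependent greedy bounds for functions of arbitrary sign. We know of no earlier correlation gap that covers all submodular functions and all marginals.

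Section 2 defines the quantities we use, and Section 3 states the inequality and the two lemmas behind it. Section 4 works out examples, including the tight ones. Section 5 treats the optimization problems. The proofs for Sections 3, 4 and 5 are in Appendices A, B and C respectively.

## 2 Extensions, Values and Information Measures

We write $\mathbf 1_A$ for the indicator vector of $A$, and $\mathbf 1=\mathbf 1_\Omega$. For a vector $c$ we write $c(A)=\sum_{i\in A}c_i$. The symbol $\vee$ denotes the coordinatewise maximum.

**Multilinear Extension:** For $x\in[0,1]^\Omega$, let $R(x)$ contain each element $i$ independently with probability $x_i$, and let $F(x)=\mathbb E f(R(x))$. Put $\Delta_i(A)=f(A\cup i)-f(A\setminus i)$, so that $\partial_iF(x)=\mathbb E\,\Delta_i(R(x))$. Submodularity gives

$$x\le y\quad\Longrightarrow\quad \partial_iF(x)\ge\partial_iF(y). \tag{1}$$

In particular, $F$ is concave along non-negative directions.

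**Concave Closure:** Let $f^+(x)$ be the maximum of $\mathbb E f(O)$ over random sets $O$ with $\Pr[i\in O]=x_i$ for all $i$. If an affine function $L$ satisfies $L(\mathbf 1_O)\ge f(O)$ for every set $O$, then $L\ge f^+$ on the cube.

**Shapley Value and Centering:** The Shapley value $\phi_i$ is the expected gain of $i$ when the elements are inserted in uniformly random order. We use the formula of Owen (1972):

$$\phi_i=\int_0^1\partial_iF(t\mathbf 1)\,dt. \tag{2}$$

It gives $\phi(\Omega)=f(\Omega)$. Replacing $t\mathbf 1$ by $t\mathbf 1_A$ and using (1) gives $\phi(A)\le f(A)$. The *centered function*

$$\hat f(A)\triangleq f(A)-\phi(A)$$

is therefore submodular and non-negative, and it vanishes at $\emptyset$ and at $\Omega$. Its extensions are $\hat F(x)=F(x)-\langle\phi,x\rangle$ and $\hat f^+(x)=f^+(x)-\langle\phi,x\rangle$.

**Path Value:** Formula (2) integrates the gradient along the diagonal. We also integrate it along the two segments from $0$ to $x$ and from $x$ to $\mathbf 1$:

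$$a_i(x)\triangleq\int_0^1\partial_iF(tx)\,dt,\qquad b_i(x)\triangleq\int_0^1\partial_iF\big(tx+(1-t)\mathbf 1\big)\,dt,$$

$$w_i(x)\triangleq x_i\,a_i(x)+(1-x_i)\,b_i(x).$$

The fundamental theorem of calculus gives

$$\sum_i x_ia_i(x)=F(x),\qquad \sum_i(1-x_i)b_i(x)=f(\Omega)-F(x),\qquad \sum_i w_i(x)=f(\Omega). \tag{3}$$

**Mutual Information and Total Correlation:** Following Iyer et al. (2021), let $I_f(A;B)=f(A)+f(B)-f(A\cup B)$. For a partition $(A_1,\dots,A_k)$ of $\Omega$, with empty parts allowed, the total correlation is

$$C_f(A_1,\dots,A_k)=\sum_{j=1}^k f(A_j)-f(\Omega)=\sum_{j=1}^k\hat f(A_j). \tag{4}$$

It does not change when a modular function is added to $f$.

## 3 Properties of the Centered Function

**The Correlation Gap:** For $0<p\le1$ define

$$\alpha(p)\triangleq\begin{cases}1-(1-p)^{1/p-1}, & p\le 1/2,\\ 1/2, & p>1/2.\end{cases}$$

Thus $\alpha(1/2)=1/2$, $\alpha(1/3)=5/9$, and $\alpha(p)$ increases to $1-1/e$ as $p$ decreases to $0$. The following is our main result.

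**Theorem 1.** *Let $f$ be any normalized submodular function, let $x\in[0,p]^\Omega$, and put $\alpha=\alpha(p)$. Then*

$$F(x)\ \ge\ \alpha f^+(x)+(1-\alpha)\langle\phi,x\rangle .$$

*Equivalently, $\hat F(x)\ge\alpha\hat f^+(x)$.*

The classical gap is a limiting case. Given a monotone $f$, replace each element $i$ by $N$ parallel copies with marginals $x_i/N$. This does not increase $F$ or decrease $f^+$, and the Shapley value of a monotone function is non-negative. Hence $F(x)\ge\alpha(1/N)f^+(x)$ for every $N$.

**Comparing the Two Paths:** The first step of the proof compares the path value with the Shapley value. On the path through $x$, elements with large $x_i$ arrive early. Diminishing returns then gives them, as a group, at least their Shapley share.

**Lemma 2.** *For every $x\in[0,1]^\Omega$, we have $\langle w(x),x\rangle\ge\langle\phi,x\rangle$.*

This is in the spirit of the monotonicity of weighted Shapley values in convex games (Monderer et al., 1992). It lets us replace a correction that depends on $x$ by one that is the same for all $x$. This is what allows the corrections for the different parts of a partition to add up to $f(\Omega)$.

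**Affine Upper Bounds:** The second step constructs an affine upper bound on $\alpha f$ that is small at the given point.

**Lemma 3.** *Let $x\in[0,p]^\Omega$ and $\alpha=\alpha(p)$. There is an affine function $L$ such that*

$$L(\mathbf 1_O)\ge\alpha f(O)\ \text{ for all }O\subseteq\Omega,\qquad L(x)\le F(x)-(1-\alpha)\langle w(x),x\rangle .$$

The function $L$ is explicit. For $p>1/2$ it comes from a continuous version of the hybrid argument used for double greedy (Buchbinder et al., 2015). For $p\le1/2$ it averages gradients along the segment from $0$ to $x$, as in continuous greedy and non-oblivious local search (Calinescu et al., 2011; Filmus and Ward, 2014).

**Random Partitions:** Applying Theorem 1 to each term of (4) gives a statement in which the Shapley value no longer appears.

**Corollary 4.** *Let $(O_1,\dots,O_k)$ be a random partition of $\Omega$ with $\Pr[i\in O_j]\le p$ for all $i,j$. Form $(R_1,\dots,R_k)$ by assigning the elements independently with the same probabilities. Then*

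$$\mathbb E\,C_f(R_1,\dots,R_k)\ \ge\ \alpha(p)\,\mathbb E\,C_f(O_1,\dots,O_k).$$

In particular, independent assignment always retains half of the expected total correlation. This includes the Shannon case, in which $f$ is joint entropy.

## 4 Examples of Centered Functions

Table 1 lists some standard functions. For set cover, concept $u$ has weight $c_u\ge0$ and is covered by the elements of a non-empty set $N_u$. For the generalized graph cut, $s$ is symmetric and non-negative, and $s(A,B)=\sum_{i\in A,j\in B}s_{ij}$. In the last row, $g$ is any normalized submodular function.

| Function | $f(A)$ | $\phi_i$ | $\hat f(A)$ |
|---|---|---|---|
| Modular | $c(A)$ | $c_i$ | $0$ |
| Set cover | $\sum_{u:\,N_u\cap A\ne\emptyset}c_u$ | $\sum_{u:\,i\in N_u}\frac{c_u}{\lvert N_u\rvert}$ | $\sum_{u:\,N_u\cap A\neq\emptyset}c_u\frac{\lvert N_u\setminus A\rvert}{\lvert N_u\rvert}$ |
| Generalized graph cut | $\lambda s(A,\Omega)-s(A,A)$ | $(\lambda-1)s(i,\Omega)$ | $s(A,\Omega\setminus A)$ |
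| Mutual information | $I_g(A;\Omega\setminus A)$ | $0$ | $I_g(A;\Omega\setminus A)$ |

*Table 1: Shapley values and centered functions.*

**Directed Cut:** This example shows why centering is needed. Let $f(A)=1$ if $1\in A$ and $2\notin A$, and $f(A)=0$ otherwise. At $x=(\delta,1-\delta)$ we have $F(x)=\delta^2$ and $f^+(x)=\delta$. The Shapley value is $(1/2,-1/2)$, and $\hat f$ is half of the undirected cut function of the same edge.

**Set Cover:** A single concept already attains the bound of Theorem 1.

**Lemma 5.** *Let $f(A)=\min(|A|,1)$ on $m\ge2$ elements, and let $x=\frac1m\mathbf 1$. Then $\hat F(x)=\alpha(1/m)\hat f^+(x)>0$. Hence $\alpha(p)$ is best possible when $p\ge1/2$ and when $1/p$ is an integer.*

**Second-Order Submodular Functions:** Iyer et al. (2021) relate the curvature of $I_f(\cdot\,;B)$ to the sign of the third-order differences $f^{(3)}$ of $f$. Their privacy objective is submodular when $f^{(3)}\le0$. For monotone functions in this class, Theorem 1 improves on the classical constant.

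**Lemma 6.** *If $f$ is monotone and $f^{(3)}\le0$, then $\phi(A)\ge f(A)/2$ for all $A$, and $F(x)\ge\frac34f^+(x)$ for all $x$. The constant $3/4$ is best possible.*

## 5 Optimization Problems and Applications

Running times below count oracle calls and operations on real numbers.

**Maximization over an Arbitrary Polytope:** Let $\mathcal P\subseteq[0,p]^\Omega$ be a non-empty polytope with a linear optimization oracle. Call $i$ *free* if $x_i$ is not constant on $\mathcal P$. Let $K$ be the largest of the numbers $|f(i)|$ and $|f(i\mid\Omega\setminus i)|$ over free $i$, with $K=0$ if no coordinate is free.

**Theorem 7.** *For every normalized submodular $f$ and every $\varepsilon>0$, a randomized algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$ returns $x\in\mathcal P$ with*

$$\mathbb E F(x)\ \ge\ \max_{y\in\mathcal P}\Big[\alpha(p)f^+(y)+(1-\alpha(p))\langle\phi,y\rangle\Big]-\varepsilon K .$$

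The algorithm runs online gradient ascent (Zinkevich, 2003) on the affine bounds of Lemma 3. This use of linear upper bounds follows Pedramfar and Aggarwal (2024). The benchmark involves the concave closure at fractional points, which the next application needs.

**Diverse Partitioning using Total Correlation:** Each part $j\in[k]$ is given a set $\Omega_j\subseteq\Omega$ of admissible elements and integer size bounds $l_j\le u_j$. The problem, which we call TCMax, is

$$\max\ C_f(A_1,\dots,A_k)\quad\text{over partitions of }\Omega\text{ with }A_j\subseteq\Omega_j\text{ and }l_j\le|A_j|\le u_j .$$

We assume that a feasible partition exists. Two parts are *interchangeable* if they have the same triple $(\Omega_j,l_j,u_j)$. With the graph cut function, TCMax includes Max $k$-Cut with given part sizes.

**Theorem 8.** *For every normalized submodular $f$, TCMax has a randomized algorithm running in time $\mathrm{poly}(n,k,1/\varepsilon)$ with the following expected approximation ratios.*

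*(a) In general, the ratio is $1/2-\varepsilon$.*

*(b) If every part belongs to a group of at least $m\ge2$ interchangeable parts, the ratio is $1-(1-1/m)^{m-1}-\varepsilon$.*

*(c) Suppose that all $\Omega_j=\Omega$, and that the sizes are prescribed and at most $n/r^2$ for an integer $r\ge2$. Then the ratio is $(1-1/r)\,\alpha(1/r)-\varepsilon$, which is $1-1/e-O(1/r)-\varepsilon$.*

Part (c) needs no two sizes to be equal, or even comparable. The matching lower bounds follow from the hardness theorem of Feldman (2017) for welfare.

**Lemma 9.** *Fix $m\ge2$ and $\varepsilon>0$. Achieving ratio $1-(1-1/m)^{m-1}+\varepsilon$ for TCMax requires exponentially many value queries, even when $f$ is monotone and the only constraint is that there are $m$ parts of equal size.*

Taking $m=2$ shows that (a) is optimal. Part (b) is optimal for every $m$, and taking $m=r^2$ shows that the limit $1-1/e$ in (c) is optimal.

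Theorem 8 also covers the conditional total correlation, by applying it to a conditioned function. It covers the dual total correlation $f(\Omega)-\sum_j[f(\Omega)-f(\Omega\setminus A_j)]$ as well. This equals $C_{f^*}$ for the submodular function $f^*(A)=f(\Omega\setminus A)-f(\Omega)$.

**Subset Selection under Matroid Constraints:** Lossless rounding turns Theorem 7 into a guarantee for selecting a single set.

**Corollary 10.** *Let $\mathcal F$ be the family of independent sets, or of bases, of a matroid given by an independence oracle. In time $\mathrm{poly}(n,1/\varepsilon)$ one can find a random $A\in\mathcal F$ with*

$$\mathbb E f(A)\ \ge\ \max_{O\in\mathcal F}\frac{f(O)+\phi(O)}2-\varepsilon K,$$

*where $K$ refers to the convex hull of $\mathcal F$. This gives ratio $3/4-\varepsilon$ if $f$ is monotone with $f^{(3)}\le0$, and ratio $1/2-\varepsilon$ whenever $\phi=0$.*

The additive bound applies to objectives that take negative values, such as log-determinants. By Table 1, the case $\phi=0$ includes mutual information based selection, and indeed every normalized symmetric submodular function. For comparison, Feldman (2017) obtains $0.432$ for symmetric functions over independent sets, and Lee et al. (2010) obtain $1/3$ over bases.

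## 6 Conclusion

Once its Shapley value is subtracted, every submodular function retains at least half of its value under independent sampling, and a fraction approaching $1-1/e$ when the marginals are small. This gives optimal value-oracle ratios for constrained total correlation. We do not know whether $\alpha(p)$ is best possible when $p<1/2$ and $1/p$ is not an integer. We also leave open whether the ratio $\alpha(p)$ can be reached for every list of prescribed sizes bounded by $pn$. Finally, we have not tried to reduce the polynomial running times.

## Appendix A. Proofs of the Results from Section 3

### A.1 Proof of Lemma 2 (Comparing the Two Paths)

We use two properties of $w$.

1. If $y\ge z$ and $y_i=z_i$, then $w_i(y)\le w_i(z)$. This follows from (1).
2. For every $\tau\in[0,1]$ we have $w(\tau\mathbf 1)=\phi$. Indeed, $\tau a_i(\tau\mathbf 1)$ and $(1-\tau)b_i(\tau\mathbf 1)$ are the integrals of $\partial_iF(t\mathbf 1)$ over $[0,\tau]$ and $[\tau,1]$.

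Fix $\tau\in[0,1]$. Let $B_\tau=\{i:x_i>\tau\}$ and $y=x\vee\tau\mathbf 1$. For $i\in B_\tau$ we have $y_i=x_i$ and $y\ge x$, so $w_i(x)\ge w_i(y)$. For $i\notin B_\tau$ we have $y_i=\tau$ and $y\ge\tau\mathbf 1$, so $w_i(y)\le\phi_i$. Both $w(y)$ and $\phi$ sum to $f(\Omega)$. Therefore

$$\sum_{i\in B_\tau}w_i(x)\ \ge\ \sum_{i\in B_\tau}w_i(y)\ =\ f(\Omega)-\sum_{i\notin B_\tau}w_i(y)\ \ge\ f(\Omega)-\sum_{i\notin B_\tau}\phi_i\ =\ \phi(B_\tau).$$

Now integrate over $\tau$, using $\int_0^1\mathbf 1_{B_\tau}\,d\tau=x$. ∎

### A.2 Proof of Lemma 3 (Affine Upper Bounds)

Write $a_i,b_i,w_i$ for the values at $x$.

**The case $p>1/2$.** Define

$$L(y)=\frac12\Big(F(x)+\sum_i\big[y_i(1-x_i)a_i-(1-y_i)x_ib_i\big]\Big). \tag{5}$$

Fix a set $O$ and let $z(t)=tx+(1-t)\mathbf 1_O$. Then

$$f(O)-F(x)=\int_0^1\Big[\sum_{i\in O}(1-x_i)\,\partial_iF(z(t))-\sum_{i\notin O}x_i\,\partial_iF(z(t))\Big]dt .$$

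We have $tx\le z(t)\le tx+(1-t)\mathbf 1$. By (1), the right-hand side is at most $\sum_{i\in O}(1-x_i)a_i-\sum_{i\notin O}x_ib_i$. Hence $L(\mathbf 1_O)\ge f(O)/2$.

Next, $(1-x_i)(a_i-b_i)=a_i-w_i$, so (3) gives

$$\sum_ix_i(1-x_i)(a_i-b_i)=F(x)-\langle w,x\rangle. \tag{6}$$

Substituting into (5) yields $L(x)=F(x)-\frac12\langle w,x\rangle$.

**The case $p\le1/2$.**

*Step 1: a family of upper bounds.* Fix a set $O$. For $t\in[0,1]$ let $z(t)=tx\vee\mathbf 1_O$ and $G(t)=F(z(t))$. Then $G$ is concave and $G(0)=f(O)$. Put $D=G(1)-G(0)$ and $\beta_i=b_i(z(1))$.

By (1), $\beta_i\le b_i$ and $\beta_i\le\partial_iF(z(t))$ for all $t\in[0,1]$. The second inequality and (3), applied at $z(1)$, give

$$D\ge\sum_{i\notin O}x_i\beta_i,\qquad \sum_{i\notin O}(1-x_i)\beta_i=f(\Omega)-f(O)-D .$$

Since $(1-p)x_i=p(1-x_i)-(p-x_i)$ and $p-x_i\ge0$, it follows that

$$(1-p)D\ \ge\ p\big(f(\Omega)-f(O)-D\big)-\sum_{i\notin O}(p-x_i)b_i .$$

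Adding $pD$ to both sides gives a lower bound on $D$. Concavity gives $G(t)\ge f(O)+tD$, and so

$$G(t)\ \ge\ (1-pt)f(O)+tp\,f(\Omega)-t\sum_{i\notin O}(p-x_i)b_i. \tag{7}$$

On the other hand, $F$ is concave along the non-negative direction $z(t)-tx$, so

$$G(t)\ \le\ F(tx)+\sum_{i\in O}(1-tx_i)\,\partial_iF(tx). \tag{8}$$

Define the affine function

$$L_t(y)=F(tx)-tp\,f(\Omega)+\sum_i\Big[y_i(1-tx_i)\,\partial_iF(tx)+t(1-y_i)(p-x_i)b_i\Big]. \tag{9}$$

It does not depend on $O$. By (7) and (8), $L_t(\mathbf 1_O)\ge(1-pt)f(O)$ for every $O$.

*Step 2: the value at $x$.* Let $\psi(t)=F(tx)$, so that $\psi(0)=0$ and $\psi'(t)=\sum_ix_i\partial_iF(tx)$. We use $f(\Omega)=\sum_iw_i$ and the two identities

$$x_i(1-tx_i)=(1-pt)x_i+tx_i(p-x_i),$$

$$(1-x_i)(p-x_i)b_i-p\,w_i=-x_iw_i-x_i(p-x_i)a_i .$$

The second follows from $(1-x_i)b_i=w_i-x_ia_i$. Substituting them into (9) gives

$$L_t(x)=\psi(t)+(1-pt)\psi'(t)-t\langle w,x\rangle+t\sum_ix_i(p-x_i)\big(\partial_iF(tx)-a_i\big). \tag{10}$$

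*Step 3: averaging over $t$.* Let

$$\nu(t)=\Big(\frac{1-p}{1-pt}\Big)^{1/p},\qquad L=\int_0^1\nu'(t)\,L_t\,dt .$$

Direct computation gives $\nu(1)=1$ and

$$(1-pt)\nu'(t)=\nu(t),\qquad\int_0^1\nu(t)\,dt=\alpha,\qquad\int_0^1t\,\nu'(t)\,dt=1-\alpha .$$

Since $\nu'>0$, Step 1 gives $L(\mathbf 1_O)\ge\alpha f(O)$ for every $O$.

Now integrate (10) against $\nu'$. The first two terms contribute $\int_0^1(\nu\psi)'\,dt=F(x)$. The third contributes $-(1-\alpha)\langle w,x\rangle$.

For the last term, $t\nu'(t)$ is increasing, while $\partial_iF(tx)-a_i$ is non-increasing and has integral zero. By Chebyshev's integral inequality, their product has non-positive integral. As $x_i(p-x_i)\ge0$, the last term contributes at most zero. Thus $L(x)\le F(x)-(1-\alpha)\langle w,x\rangle$. ∎

### A.3 Proofs of Theorem 1 and Corollary 4 (The Correlation Gap)

Lemmas 3 and 2 give

$$\alpha f^+(x)\le L(x)\le F(x)-(1-\alpha)\langle w(x),x\rangle\le F(x)-(1-\alpha)\langle\phi,x\rangle,$$

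which is Theorem 1.

For the corollary, let $x^j$ be the marginal vector of $O_j$. The set $R_j$ is distributed as $R(x^j)$. By (4),

$$\mathbb E\,C_f(R_1,\dots,R_k)=\sum_j\hat F(x^j)\ge\alpha\sum_j\hat f^+(x^j)\ge\alpha\sum_j\mathbb E\hat f(O_j)=\alpha\,\mathbb E\,C_f(O_1,\dots,O_k).\qquad∎$$

## Appendix B. Proofs of the Results in Section 4

### B.1 The Entries of Table 1

By (2), the Shapley value is linear in $f$ and vanishes on elements that $f$ ignores. It is equal on elements that play symmetric roles, and it sums to $f(\Omega)$. So the value of a single concept is shared equally among the elements covering it, and the value of a quadratic term is shared equally between its two elements. This gives the first three rows.

If $f(A)=f(\Omega\setminus A)$ for all $A$, then $\partial_iF(t\mathbf 1)=-\partial_iF((1-t)\mathbf 1)$, and (2) gives $\phi=0$. This gives the last row. ∎

### B.2 Proof of Lemma 5 (Set Cover)

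Here $\phi_i=1/m$, so $\langle\phi,x\rangle=1/m$. A uniformly random singleton shows that $f^+(x)=1$, while $F(x)=1-(1-1/m)^m$. Hence

$$\frac{\hat F(x)}{\hat f^+(x)}=\frac{(1-1/m)-(1-1/m)^m}{1-1/m}=1-(1-1/m)^{m-1}.$$

The example with $m=2$ is admissible for every $p\ge1/2$. ∎

### B.3 Proof of Lemma 6 (Second-Order Submodular Functions)

A third partial derivative of $F$ is zero if two of its indices coincide. Otherwise it is an average of third-order differences of $f$. So $t\mapsto\partial_iF(t\mathbf 1)$ is concave. It equals $f(i)$ at $t=0$ and is non-negative at $t=1$. By (2), $\phi_i\ge f(i)/2$, and subadditivity gives $\phi(A)\ge f(A)/2$.

It follows that $\langle\phi,x\rangle\ge f^+(x)/2$. Theorem 1 with $p=1$ now gives $F(x)\ge\frac34f^+(x)$. Equality holds in the example of Lemma 5 with $m=2$. ∎

## Appendix C. Proofs for the Optimization Problems in Section 5

### C.1 Proof of Theorem 7 (Arbitrary Polytopes)

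Write $\alpha=\alpha(p)$ and $V(y)=\alpha f^+(y)+(1-\alpha)\langle\phi,y\rangle$. For $x\in\mathcal P$, let $L$ be the function built at $x$ in Appendix A.2, and put $v(x)=\nabla L+(1-\alpha)\phi$. Lemmas 3 and 2 give

$$V(y)\ \le\ L(y)+(1-\alpha)\langle\phi,y\rangle\ \le\ F(x)+\langle v(x),y-x\rangle\qquad\text{for all }x,y\in\mathcal P. \tag{11}$$

*Estimating $v(x)$.* Draw $t$ uniformly from $[0,1]$. Then draw $R_1\sim R(tx)$, $R_2\sim R(tx+(1-t)\mathbf 1)$ and $R_3\sim R(t\mathbf 1)$. For free $i$, set

$$\tilde v_i=\begin{cases}\frac12\big[(1-x_i)\Delta_i(R_1)+x_i\Delta_i(R_2)+\Delta_i(R_3)\big], & p>1/2,\\[4pt] \nu'(t)(1-tx_i)\Delta_i(R_1)+(1-\alpha)\big[\Delta_i(R_3)-(p-x_i)\Delta_i(R_2)\big], & p\le1/2.\end{cases}$$

Set $\tilde v_i=0$ for the other coordinates. By (2), (5) and (9), $\mathbb E\tilde v_i=v_i(x)$ for free $i$. Only free coordinates contribute to the inner product in (11).

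For free $i$, submodularity gives $|\Delta_i|\le K$. Also $\nu'\le1/(1-p)\le2$ when $p\le1/2$. So $|\tilde v_i|\le4K$ in both cases. If $K=0$, then (11) shows that any point of $\mathcal P$ will do. Assume from now on that $K>0$.

*The algorithm.* Let $T=\lceil64n^2/\varepsilon^2\rceil$, $\eta=1/(4K\sqrt T)$ and $\delta=n/T$. Start from any $x^{(1)}\in\mathcal P$. In round $s=1,\dots,T$:

1. Draw an estimate $\tilde v^{(s)}$ at $x^{(s)}$. Set $q=x^{(s)}+\eta\tilde v^{(s)}$ and $x'=x^{(s)}$.
2. While some $z\in\mathcal P$ has $\langle q-x',z-x'\rangle>\delta$, replace $x'$ by $x'+(z-x')/T$.
3. Set $x^{(s+1)}=x'$.

Return $x^{(s)}$ for a uniformly random $s\in[T]$.

Step 2 is a Frank–Wolfe approximate projection, and each test uses one linear optimization. Initially $\|q-x'\|^2\le\delta$. Each update lowers this quantity by more than $2\delta/T-n/T^2=\delta/T$. So there are at most $T$ updates in a round.

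*Analysis.* Fix $y\in\mathcal P$. The stopping condition gives

$$\|x^{(s+1)}-y\|^2\le\|q-y\|^2+2\delta\le\|x^{(s)}-y\|^2-2\eta\langle\tilde v^{(s)},y-x^{(s)}\rangle+3\delta .$$

Summing over $s$ and using $\|x^{(1)}-y\|^2\le n$, we obtain

$$\frac1T\sum_{s=1}^T\langle\tilde v^{(s)},y-x^{(s)}\rangle\le\frac{n+3\delta T}{2\eta T}=\frac{8nK}{\sqrt T}\le\varepsilon K .$$

Take expectations, conditioning on $x^{(s)}$ in the $s$-th term, and apply (11). This gives $V(y)\le\frac1T\sum_s\mathbb EF(x^{(s)})+\varepsilon K$. ∎

### C.2 Two Auxiliary Lemmas

The first lemma lets us turn the additive error into a multiplicative one. Let $d_i=f(i)-f(i\mid\Omega\setminus i)\ge0$.

**Lemma 11.** *For all $x\in[0,1]^\Omega$, we have $\hat F(x)\ge\frac1n\sum_ix_i(1-x_i)d_i$.*

*Proof.* Couple $R\sim R(tx)$ and $R'\sim R(tx+(1-t)\mathbf 1)$ through one uniform threshold per element. Then $R\subseteq R'$, so $\Delta_i(R)\ge\Delta_i(R')$. With probability $(1-t)^{n-1}$, every element other than $i$ lies in $R'\setminus R$, and then the difference equals $d_i$. Integrating over $t$ gives $a_i(x)-b_i(x)\ge d_i/n$. The claim follows from (6) and Lemma 2. ∎

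For an instance of TCMax, let $\mathcal Q$ be the polytope of tuples $x=(x^1,\dots,x^k)$ of non-negative vectors satisfying

$$\sum_jx^j=\mathbf 1,\qquad x^j_i=0\ \text{ for }i\notin\Omega_j,\qquad l_j\le\sum_ix^j_i\le u_j .$$

Its integral points are the feasible partitions. The next lemma is the bipartite rounding of Ageev and Sviridenko (2004) and Gandhi et al. (2006). We include the argument to show that it loses nothing for our objective.

**Lemma 12.** *Given $x\in\mathcal Q$, one can sample in polynomial time a feasible partition with $\mathbb E\mathbf 1_{A_j}=x^j$ for all $j$ and $\mathbb E\,C_f(A_1,\dots,A_k)\ge\sum_j\hat F(x^j)$.*

*Proof.* Form the bipartite graph between elements and parts whose edges are the fractional entries of $x$. If it has a cycle, choose a simple cycle. Otherwise choose a path between two leaves. An element cannot be a leaf, because its entries sum to $1$.

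Let $e$ take the values $+1$ and $-1$ alternately on the chosen edges, and $0$ elsewhere. Move to one of the two endpoints of the segment $\{x+\xi e:\xi\in\mathbb R\}\cap[0,1]^{\Omega\times[k]}$. Choose the probabilities so that the expected move is zero.

Sums at vertices of degree two in the chosen subgraph do not change. A leaf has exactly one fractional entry, so its sum stays between the same two consecutive integers. Hence the new point lies in $\mathcal Q$, and it has fewer fractional entries.

Each $x^j$ changes in at most two coordinates, with opposite signs if there are two. The function $\hat F$ is affine in each coordinate. Its second derivative in the direction $\mathbf 1_{\{i\}}-\mathbf 1_{\{i'\}}$ is $-2\,\partial_i\partial_{i'}F\ge0$. By Jensen's inequality, the expectation of $\sum_j\hat F(x^j)$ does not decrease. After at most $nk$ steps the point is integral, and (4) completes the proof. ∎

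### C.3 Proof of Theorem 8 (Diverse Partitioning)

Let $(O_1,\dots,O_k)$ be an optimal partition, with value $\mathrm{OPT}$. By subtracting a modular function, we may assume that $f(i\mid\Omega\setminus i)=0$ for all $i$. Then $f(i)=d_i$.

For $S\subseteq\Omega\times[k]$, define $h(S)=\sum_jf(\{i:(i,j)\in S\})$. This function is normalized and submodular. Its multilinear extension is $\sum_jF(x^j)$ and its concave closure is $\sum_jf^+(x^j)$. By (2), its Shapley value at $(i,j)$ is $\phi_i$.

Let $\mathcal Q_p=\mathcal Q\cap[0,p]^{\Omega\times[k]}$, where $p$ is chosen below. Apply Theorem 7 to $h$ and $\mathcal Q_p$ with accuracy $\varepsilon/(4n)$, and round the result by Lemma 12. The Shapley term equals $f(\Omega)$ throughout $\mathcal Q$. Subtracting $f(\Omega)$ from both sides of the guarantee therefore gives

$$\mathbb E\,C_f(A_1,\dots,A_k)\ \ge\ \alpha(p)\max_{y\in\mathcal Q_p}\sum_j\hat f^+(y^j)-\frac{\varepsilon K}{4n}. \tag{12}$$

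We claim that $K\le4n\,\mathrm{OPT}$. By Lemma 12, $\mathcal Q$ is the convex hull of the feasible partitions. So if $(i,j)$ is free, two feasible partitions differ in that coordinate, and their midpoint $x\in\mathcal Q$ has $x_i^j=1/2$. Lemmas 12 and 11 give

$$\mathrm{OPT}\ge\sum_{j'}\hat F(x^{j'})\ge\frac{d_i}{4n}.$$

This proves the claim, so the error term in (12) is at most $\varepsilon\,\mathrm{OPT}$. It remains to choose $p$ and exhibit a good $y\in\mathcal Q_p$. The point $y$ is used only in the analysis.

**(a)** Take $p=1$ and $y^j=\mathbf 1_{O_j}$.

**(b)** Take $p=1/m$. Permute the optimal sets uniformly at random within each group of interchangeable parts, and let $y$ be the marginals of the result. Every outcome is feasible and has value $\mathrm{OPT}$. Thus $y\in\mathcal Q_p$ and $\sum_j\hat f^+(y^j)\ge\mathrm{OPT}$.

**(c)** Take $p=1/r$. Order the prescribed sizes as $n_1\ge\dots\ge n_k$. We spread each of the $r$ largest optimal sets over all parts in proportion to their sizes. We spread every other optimal set over the $r$ parts that precede it. That is, set

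$$M_{j\ell}=\begin{cases}n_j/n, & \ell\le r,\\ 1/r, & \ell>r\text{ and }\ell-r\le j<\ell,\\ 0, & \text{otherwise.}\end{cases}$$

Since the sizes are sorted and at most $n/r^2$, we have

$$\sum_jM_{j\ell}=1,\qquad M_{j\ell}\le\frac1r,\qquad\sum_\ell M_{j\ell}\le1+\frac1r,\qquad\sum_\ell M_{j\ell}\,n_\ell\le\Big(1+\frac1r\Big)n_j .$$

Put $\theta=1-1/r$ and define

$$\sigma_j=\frac1n\Big(n_j-\theta\sum_\ell M_{j\ell}\,n_\ell\Big),\qquad y^j=\theta\sum_\ell M_{j\ell}\mathbf 1_{O_\ell}+\sigma_j\mathbf 1 .$$

Then $0\le\sigma_j\le1/r^2$ and $\sum_j\sigma_j=1-\theta$. It follows that $\sum_jy^j=\mathbf 1$ and that the entries of $y^j$ sum to $n_j$. Every entry is at most $\theta/r+1/r^2=1/r$. So $y\in\mathcal Q_p$.

The coefficients in the definition of $y^j$ sum to at most $\theta(1+1/r)+1/r^2=1$. Hence $y^j$ is the marginal vector of the random set that equals $O_\ell$ with probability $\theta M_{j\ell}$, equals $\Omega$ with probability $\sigma_j$, and is empty otherwise. Since $\hat f(\emptyset)=\hat f(\Omega)=0$,

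$$\sum_j\hat f^+(y^j)\ \ge\ \theta\sum_{j,\ell}M_{j\ell}\,\hat f(O_\ell)\ =\ \Big(1-\frac1r\Big)\mathrm{OPT}.$$

In each case, (12) gives the stated ratio. ∎

### C.4 Proof of Lemma 9 (Hardness)

We use Theorem 1.6 of Feldman (2017). For a non-negative submodular function $g$ on a ground set $U$, consider maximizing $\sum_{j=1}^mg(A_j)$ over partitions of $U$. Any algorithm with ratio $1-(1-1/m)^{m-1}+\varepsilon$ for this problem needs exponentially many value queries.

Given $g$, let $f(A)=g(A)-g(\emptyset)+\lambda|A|$, where $\lambda=\max_i|g(i\mid U\setminus i)|$. This function is normalized, monotone and submodular. For every partition of $U$,

$$\sum_jg(A_j)=C_f(A_1,\dots,A_m)+g(U)+(m-1)g(\emptyset).$$

The added constant is non-negative, so any approximation ratio for $C_f$ carries over to $\sum_jg(A_j)$.

Finally, add $(m-1)|U|$ elements that $f$ ignores. Every partition of $U$ into $m$ parts extends to a partition of the enlarged ground set into $m$ parts of size $|U|$, with the same total correlation. ∎

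### C.5 Proof of Corollary 10 (Matroid Constraints)

We use randomized pipage rounding (Calinescu et al., 2011; Vondrák, 2013, Appendix A). Given a point $x$ in the independent set polytope or the base polytope of a matroid, it returns in polynomial time a random independent set or base $A$, respectively. For every submodular $f$, this set satisfies $\mathbb Ef(A)\ge F(x)$. Combining it with Theorem 7 for $p=1$ gives the displayed bound. Let $\mathrm{OPT}=\max_{O\in\mathcal F}f(O)$.

Suppose that $f$ is monotone with $f^{(3)}\le0$. Every free element lies in a feasible set, so $K\le\mathrm{OPT}$. Lemma 6 gives $\frac12(f(O)+\phi(O))\ge\frac34f(O)$, and the ratio $3/4-\varepsilon$ follows.

Suppose that $\phi=0$, so that $f=\hat f$. Then $f(i\mid\Omega\setminus i)\le\phi_i=0\le f(i)$, so both gains are at most $d_i$ in absolute value. If $i$ is free, let $x$ be the midpoint of two feasible sets that differ at $i$. Rounding and Lemma 11 give $\mathrm{OPT}\ge F(x)\ge d_i/(4n)$. Hence $K\le4n\,\mathrm{OPT}$, and running the algorithm with accuracy $\varepsilon/(4n)$ gives the ratio $1/2-\varepsilon$. ∎
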